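# One negated atom is coNP-hard under the GCWA\* semantics in Data Exchange

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hernich's GCWA\* semantics answers non-monotone queries in data exchange independently of how the mapping is written. His polynomial-time algorithm for universal queries requires *packed* source-to-target tgds. Onet's inference-based semantics avoids this restriction but gives up invariance under logical equivalence. We show that, unless P = NP, Hernich's result does not extend to all source-to-target tgds. For one fixed LAV tgd with target relations of arity at most two, the certain answers to $P(x)\wedge\neg S(x,x)$ are coNP-complete in data complexity. The same holds under every semantics that admits all minimal models, admits only inferred facts, and is invariant under logical equivalence of dependencies with first-order bodies and with comparisons in their heads. If dependencies may contain constants, a single negated fact realizes every coNP problem up to polynomial-time equivalence. The arity bound is exact: for mappings given by source-to-target tgds, GCWA\* evaluation is polynomial for every universal query that negates only unary relations. It is polynomial for all universal queries if no head repeats a relation symbol.

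## 1 Introduction

A data-exchange mapping describes how a source database is to be translated into a target database. It is usually given by source-to-target tuple-generating dependencies (s-t tgds). These have many models, and a query is answered by the tuples that it returns in all admissible ones. Admitting every model works well for positive queries [3], but then no negated fact is ever certain. Closed-world semantics, beginning with Libkin's [9], therefore admit fewer models.

Two such semantics matter here. The GCWA\* semantics of Hernich [7] admits the unions of subset-minimal models. It depends only on the meaning of the mapping. The inference-based semantics of Onet [11] admits models whose facts are produced by the dependencies, subject to further conditions. It depends on the syntax of the mapping.

To see the difference, consider

$$\mathit{Staff}(x)\to\exists y\,\mathit{Reports}(x,y),\qquad \mathit{Assigned}(x,y)\to \mathit{Reports}(x,y),$$

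and a source with the facts $\mathit{Staff}(ann)$, $\mathit{Staff}(bob)$ and $\mathit{Assigned}(ann,eve)$. Can Ann report to Bob? The inference-based semantics says yes, since the first dependency can produce this fact. GCWA\* says no, since Eve already satisfies that dependency for Ann. The first answer needs only unification. The second needs a test for redundancy.

Hernich [7, Theorem 6.6] showed that universal queries are tractable under GCWA\* when the tgds are *packed*, meaning that any two atoms of a head share an existential variable. This excludes a head as simple as a path of three atoms. To our knowledge the general case has remained unresolved. Onet [11] gives a polynomial-time algorithm for universal queries under his semantics with no such restriction, and argues that invariance under logical equivalence is not always desirable. His comparison raises the question that we answer: is packedness a limitation of one proof, or does invariance have a computational price?

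**Contributions.** All bounds concern data complexity and mappings without target dependencies.

1. There is a single LAV tgd, with target relations of arity at most two, for which GCWA\* evaluation of $P(x)\wedge\neg S(x,x)$ is coNP-complete (Theorem 1).
2. The same bound holds for every semantics that satisfies three postulates: invariance under logical equivalence, inference of all facts, and admission of all minimal models (Theorem 2). Invariance is required here for dependencies with first-order bodies and with comparisons in their heads. Any two of the postulates are compatible with tractability of this query.
3. For s-t tgds with constants, deciding whether one negated fact is certain realizes every coNP problem up to polynomial-time equivalence (Theorem 3).
4. Universal queries are tractable for a class that contains the packed tgds, all tgds without repeated relation symbols in the head, and all tgds whatsoever when only unary relations are negated (Theorem 5). Hardness thus begins exactly at arity two.

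Earlier lower bounds do not give the first result. Hernich proves coNP-hardness for an existential query with joins and a negated atom, and undecidability with quantifier alternation [7, Propositions 6.2 and 6.3]. Our query is quantifier-free, and the difficulty lies entirely in minimality. Closed-world inference of literals is hard for propositional theories [2], but there the disjunctions are part of the input. The supported-solution semantics of [1] is a more recent proposal for non-positive queries, and it is not based on minimal models. Our algorithm keeps Hernich's idea of instantiating one block and taking a core. Its correctness proof is different.

**Organization.** Section 2 fixes notation. Section 3 reviews the semantics and states the postulates. Section 4 presents the lower bounds and Section 5 the tractable cases. Appendix A contains the hard mapping and its analysis. Appendix B contains the remaining proofs.

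## 2 Preliminaries

**Databases.** A *table* is a finite set of atoms over constants and nulls. An atom without nulls is a *fact*, and a table of facts is an *instance*. A homomorphism fixes constants and maps atoms to atoms. We write $T\to U$ if there is one from $T$ to $U$. For a partial map $\sigma$ from nulls to constants, $T[\sigma]$ is the result of applying $\sigma$ to $T$. We write $T\uplus U$ for the union after renaming nulls apart, and $T-A$ for $T\setminus\{A\}$.

Two atoms are adjacent if they share a null. The connected components of a table are its *blocks*, so each fact is a block by itself. A *core* is a table with no homomorphism to a proper subset. We use the following standard facts (see [4]).

- **(F1)** Every table has a retraction onto a core. Homomorphically equivalent tables have isomorphic cores. Every endomorphism of a core is an automorphism, and so maps nulls to nulls.
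- **(F2)** If $K$ is a block of a core $G$, every homomorphism $K\to G$ maps $K$ onto $K$ and nulls to nulls. To see this, extend it by the identity and apply (F1).
- **(F3)** If the blocks of $T$ have bounded size, then $T\to U$ can be tested, and the core of $T$ computed, in polynomial time.

**Schema mappings.** An s-t tgd is a sentence $\forall\bar x\,(\alpha(\bar x)\to\exists\bar z\,\beta(\bar x,\bar z))$. Its body $\alpha$ and head $\beta$ are conjunctions of atoms over the source and target schema, respectively. It is *LAV* if $\alpha$ is one atom. Dependencies are constant-free unless stated otherwise. The blocks of a head are defined by viewing $\bar z$ as nulls.

A target instance $J$ is a *model* for a source instance $I$ and a finite set $\Sigma$ of dependencies if $(I,J)\models\Sigma$. The *canonical table* $T$ has one copy of the head, with fresh nulls, for each match of a body in $I$. For fixed $\Sigma$ it is computable in polynomial time and has blocks of bounded size. An instance $J$ is a model iff $T\to J$ [3]. The same then holds with the core of $T$ in place of $T$.

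**Queries.** A semantics $\mathcal O$ assigns to $I$ and $\Sigma$ a set of models, called *solutions*. The problem $\mathrm{Eval}_{\mathcal O}(\Sigma,Q)$ asks, given $I$ and a tuple $\bar a$ of constants, whether $Q(\bar a)$ holds in every solution. Quantifiers range over the values of the solution and the constants of $Q(\bar a)$.

A query is *universal* if it has the form $\forall\bar y\,\psi$ with $\psi$ quantifier-free and in negation normal form. A relation is *negated* in it if it occurs in a negative literal.

## 3 On closed-world semantics

### 3.1 GCWA\* data exchange

A model is *minimal* if no proper subset is a model. For s-t tgds, the GCWA\* solutions are the unions of one or more, but finitely many, minimal models [7]. Hence a negated fact is certain iff the fact lies in no minimal model. This is Minker's rule [10].

**Definition 1.** A *witness* for a fact $A$ and a table $T$ is a table $Y$ such that $T\to Y$ and $T\not\to Y-A$.

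**Lemma 1.** *Let $T$ be the canonical table for $I$ and $\Sigma$, or its core. Let $A$ be a fact and $Z$ a finite set of facts.*

1. *Some minimal model contains $A$ and is disjoint from $Z$ iff some witness for $A$ and $T$ is disjoint from $Z$.*
2. *For every witness $Y$ there is a partial map $\sigma$ from the nulls of $T$ to the constants of $A$ such that $T[\sigma]$ is a witness and $T[\sigma]\to Y$.*

### 3.2 Three postulates

To compare semantics we use a larger mapping language. An *extended tgd* has the form

$$\forall\bar x\,\big(\alpha(\bar x)\to\exists\bar z\,(\beta(\bar x,\bar z)\wedge\theta(\bar x,\bar z))\big).$$

Here $\alpha$ is a first-order formula evaluated on the source, $\beta$ is a conjunction of target atoms, and $\theta$ is a Boolean combination of equalities. First-order bodies already occur in [9], and Hernich's invariance requirement covers a still larger language [7].

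Consider the following postulates for a semantics defined on finite sets of extended tgds.

- **(P1) Invariance.** Logically equivalent sets of dependencies have the same solutions.
- **(P2) Inference.** Every fact of a solution $J$ belongs to $f(\beta)$, for some dependency and some assignment $f$ that satisfies $\alpha$ and $\theta$ and has $f(\beta)\subseteq J$.
- **(P3) Minimal models.** Every minimal model is a solution.

Postulate (P1) is Hernich's requirement. Postulate (P2) is the first condition in the definition of the inference-based semantics [11, Definition 3].

Postulate (P3) holds for any semantics that agrees with the open-world semantics on unions of conjunctive queries with inequalities and constants. Indeed, for a minimal model $J$, "there is a fact outside $J$" is such a query. It is not certain, so some solution is contained in $J$ and therefore equals $J$.

GCWA\* satisfies all three postulates. For (P2), choose one image of the head in a minimal model for each match of a body. These images form a model, so they cover the minimal one.

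**Proposition 1.** *Let $\mathcal O$ satisfy (P1)–(P3), and let $\Sigma$ be a set of s-t tgds. A target fact over the values of $I$ lies in some $\mathcal O$-solution iff it lies in some minimal model.*

## 4 Hardness of negation

Let $Q_0(x)=P(x)\wedge\neg S(x,x)$. This query is universal. It also belongs to the class $\mathsf{CQ}^{\neg,1}$ of [11], which consists of the conjunctive queries with negation that have one positive atom.

**Theorem 1.** *There is a constant-free LAV tgd $\xi$, whose target relations have arity at most two, such that $\mathrm{Eval}_{\mathrm{GCWA}^*}(\{\xi\},Q_0)$ is coNP-complete.*

The reduction creates gadgets for the variables of a 3-CNF formula and asks whether $A=S(1,1)$ lies in a minimal model. A valuation of a gadget can produce $A$ in many ways. However, the gadget can be re-embedded without $A$ unless the valuation has marked one of its two literals as false. A gadget that has marked a literal can in turn be folded into any gadget that avoids $A$.

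So $A$ can be indispensable only when every gadget has made a choice. At that point a falsified clause offers all gadgets another embedding without $A$. The test for a single fact therefore involves a choice in every gadget.

**Theorem 2.** *For the tgd $\xi$ of Theorem 1, $\mathrm{Eval}_{\mathcal O}(\{\xi\},Q_0)$ is coNP-complete under every semantics $\mathcal O$ that satisfies (P1)–(P3) on extended tgds.*

In particular, unless P = NP, no such semantics has a polynomial-time computable representation on which $Q_0$ can be evaluated in polynomial time. This contrasts with the universal representatives of [11].

Each postulate is needed. The following semantics make $Q_0$ tractable for all s-t tgds.

- Without (P1), admit all models that satisfy the condition in (P2). A fact is then possible iff it unifies with an atom of the canonical table.
- Without (P2), admit all models. Then $Q_0$ has no certain answers.
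- Without (P3), admit the minimal models with the most values. For s-t tgds these are the copies of the core with its nulls replaced by distinct new constants.

The larger language in (P1) is needed too. On plain s-t tgds, admit the finite unions of valuations of the core, as in the powerset semantics of [6]. This satisfies the three postulates restricted to plain s-t tgds, and it decides $Q_0$ by unification.

One might next ask for a dichotomy between tractable and coNP-complete mappings. When constants are allowed there is none, unless P = NP.

**Theorem 3.** *For every problem $L$ in coNP there is a finite set $\Sigma$ of s-t tgds with constants such that $\mathrm{Eval}_{\mathrm{GCWA}^*}(\Sigma,\neg S(1,1))$ is polynomial-time equivalent to $L$.*

By Ladner's theorem [8], if P ≠ NP then some of these problems are neither in P nor coNP-complete.

## 5 Query Answering

We now give syntactic conditions under which one block suffices to find a witness.

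**Definition 2.** A block is *simple for* a relation $S$ if at least one of the following holds:

- (a) any two distinct atoms of the block share a null;
- (b) the block has at most one $S$-atom;
- (c) each $S$-atom of the block contains at most one distinct null.

Condition (a) is packedness. Different blocks may satisfy different conditions.

**Theorem 4.** *Let $T$ be a core whose blocks are simple for $S$, and let $A\notin T$ be an $S$-fact. For every witness $Y_0$ there is a witness $Y$ with $Y\to Y_0$ that is the core of $T\uplus K[\tau]$. Here $K$ is a subset of one block of $T$, and $\tau$ is a partial map from the nulls of $K$ to the constants of $A$.*

**Theorem 5.** *Let $\Sigma$ be a finite set of s-t tgds and $Q$ a universal query. Then $\mathrm{Eval}_{\mathrm{GCWA}^*}(\Sigma,Q)$ is in coNP. If every block of every head is simple for every relation negated in $Q$, the problem can be solved in polynomial time from the core of the canonical table.*

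The coNP bound and the packed case are due to Hernich [7]. Conditions (b) and (c) give the following.

**Corollary 1.** *GCWA\* evaluation of a universal query over s-t tgds is polynomial if the query negates only unary relations, or if no head repeats a relation symbol.*

Table 1 collects the results.

**Table 1.** Data complexity of universal queries under GCWA\*.

| s-t tgds | Query | Complexity | Source |
|---|---|---|---|
| packed | any | in P | [7] |
| no repeated relation in a head | any | in P | Corollary 1 |
| arbitrary | negates only unary relations | in P | Corollary 1 |
| one fixed LAV tgd | $P(x)\wedge\neg S(x,x)$ | coNP-complete | Theorem 1 |
| with constants | $\neg S(1,1)$ | realizes every coNP problem | Theorem 3 |

## 6 Conclusions

Unless P = NP, the tractability of universal queries under GCWA\* does not extend to all s-t tgds, and it fails as soon as one binary relation is negated. The obstacle is shared by every semantics that satisfies (P1)–(P3) on extended tgds. A semantics with tractable negation for all s-t tgds must therefore give up one of these postulates, as the inference-based semantics does.

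Our hard dependency has many occurrences of $S$ in one block, while one occurrence is tractable. We do not know the least number that gives hardness. We also leave open how far Theorem 5 extends to mappings with target egds.

## A The Hard Mapping

We first use target relations of larger arity. They are removed in the proof of Theorem 1.

### A.1 The dependency

The body is the atom $R(0,1,e,\ell^+,\ell^-,\ell_1,\ell_2,\ell_3)$. Its first three arguments are variables, named after the constants to which the reduction binds them.

For $j=1,2,3,4$, let $(\varepsilon_j,n_j)$ be $(+,3),(+,4),(-,3),(-,4)$, respectively. The existential variables are $t,c_1,c_2,c_3$ together with

$$z_k,\quad y_k,\quad x_{k,j,i}\qquad(1\le k,j\le4,\ 1\le i\le n_j).$$

Let $W$ consist of $0$, $1$ and all the $z$-, $y$- and $x$-variables. The sequence $x_{k,j,1},\dots,x_{k,j,n_j}$ is a *branch*, and its last element is a *tip*.

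The *edges* on $W$ are the following unordered pairs:

- $\{1,z_k\}$, $\{z_k,y_k\}$ and $\{z_k,x_{k,j,1}\}$;
- $\{x_{k,j,i},x_{k,j,i+1}\}$ for $i<n_j$;
- $\{0,w\}$ for every $w\in W$, including $w=0$ and $w=1$.

The *arcs* on $W$ are the following ordered pairs:

- $z_k\Rightarrow y_k$ and $y_k\Rightarrow z_k$;
- $x_{k,j,i}\Rightarrow x_{k,j,i+1}$ for $i<n_j$;
- $x_{k,j,i+1}\Rightarrow x_{k,j,i}$ for $i+1<n_j$;
- $w\Rightarrow1$ and $0\Rightarrow w$ for every $w\in W$.

Thus every step of a branch except the last has arcs in both directions.

The *gadget* consists of these atoms:

- **(G1)** $S(v,w)$ and $S(w,v)$ for each edge $\{v,w\}$;
- **(G2)** $N(t,1,z_1,z_2,z_3,z_4)$;
- **(G3)** $N(t,z_k,x_{k,1,1},x_{k,2,1},x_{k,3,1},x_{k,4,1})$ for each $k$;
- **(G4)** $N(t,v,\bar w)$ for each arc $v\Rightarrow w$ and each $\bar w\in W^4$ that contains $w$;
- **(G5)** $M(\ell^{\varepsilon_j},x_{k,j,n_j})$ for all $k,j$;
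- **(G6)** $C(t,c_1,c_2,c_3)$, and $M(c_i,1)$ for $i=1,2,3$.

One may read $N(t,v,\bar w)$ as "if $v=1$ then some entry of $\bar w$ is $1$", and $M(\ell,1)$ as "$\ell$ is false".

The head consists of the gadget and the *base atoms*

$$P(1),\quad M(\ell^+,0),\quad M(\ell^-,0),\quad C(e,\ell_1,\ell_2,\ell_3),\quad N(e,\bar b)\ \text{ for all }\bar b\in\{0,1\}^5.$$

Let $\varphi$ be a nonempty 3-CNF formula. Represent its literals by distinct constants other than $0,1,e$. The source instance $I_\varphi$ contains $R(0,1,e,p,\neg p,\ell_1,\ell_2,\ell_3)$ for each variable $p$ and each clause $\ell_1\vee\ell_2\vee\ell_3$.

Let $T$ be the canonical table and let $A=S(1,1)$. Then $T$ consists of base facts and of copies of the gadget with disjoint sets of nulls. Note that $A\notin T$.

### A.2 Embeddings that avoid $A$

Fix a table $Y$ and a homomorphism $h:T\to Y$, and put $X=Y-A$. Every fact of $T$ lies in $X$.

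Let $g:B\to Y$ be a homomorphism from a copy $B$ of the gadget, and put $D=g(W)$. For $v,w\in D$, call $v\Rightarrow w$ *valid* if $N(g(t),v,\bar w)\in Y$ for every $\bar w\in D^4$ that contains $w$.

By (G4), the image under $g$ of every arc is valid. In particular, $v\Rightarrow1$ and $0\Rightarrow v$ are valid for all $v\in D$. By (G1), $S(0,v)$ and $S(v,0)$ lie in $X$ for all $v\in D$.

Let $B'$ be a copy of the gadget, possibly $B$ itself, with literals $\ell^+,\ell^-$. A *route for $B'$* is a sequence $v_0,\dots,v_n$ in $D$, with $n\in\{3,4\}$, such that:

1. consecutive elements of $1,v_0,\dots,v_n$ are related by $S$ in both directions in $X$;
2. $v_i\Rightarrow v_{i+1}$ is valid for $i<n$, and $v_{i+1}\Rightarrow v_i$ is valid for $i+1<n$;
3. $M(\ell^\varepsilon,v_n)\in Y$ for some sign $\varepsilon$.

**Lemma 2.** *If $N(g(t),1,u_1,u_2,u_3,u_4)\in Y$ and each $u_k$ is the first element of a route for $B'$, then $B'\to X$.*

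*Proof.* Map the nulls $t,c_1,c_2,c_3$ of $B'$ as $g$ maps those of $B$. For each $k$, take a route $v_0,\dots,v_n$ with $v_0=u_k$ and sign $\varepsilon$. Choose $j$ with $(\varepsilon_j,n_j)=(\varepsilon,n)$, and map

$$z_k\mapsto v_0,\qquad y_k\mapsto v_1,\qquad x_{k,j,i}\mapsto v_i\quad(1\le i\le n).$$

Map the other three branches with first index $k$ to $0$. We check the six groups of atoms.

- (G1): each edge goes to a pair covered by condition 1, or to a pair containing $0$.
- (G2): this is the hypothesis.
- (G3): $v_0\Rightarrow v_1$ is valid, and $v_1$ is among the last four arguments of the image.
- (G4): each arc goes to a valid pair, by condition 2 or because its image starts at $0$ or ends at $1$.
- (G5): use condition 3 for the chosen branch, and the facts $M(\ell^\pm,0)$ for the others.
- (G6): these atoms have the same images as under $g$. ∎

Call a copy of the gadget *settled* if $h$ maps one of its tips to $1$.

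**Lemma 3.** *Every copy $B$ that is not settled has a homomorphism to $X$.*

*Proof.* Let $g$ be the restriction of $h$ to $B$. In the first two cases we apply Lemma 2 with $B'=B$.

*Case 1: $g$ maps some $x$-null to $1$.* Take the last such null on its branch. It is not the tip. Let $w_1,\dots,w_m$ be the images of the later nulls of that branch. Then $1\le m\le3$, and no $w_i$ equals $1$.

The value $w_1$ is related to $1$ by $S$ in both directions in $X$. The pair $1\Rightarrow w_1$ is the image of an arc, so it is valid, and $w_1\Rightarrow1$ is valid too. According as $m=1,2,3$, we obtain the route

$$(w_1,1,w_1,1,w_1),\qquad(w_1,1,w_1,w_2),\qquad(w_1,1,w_1,w_2,w_3).$$

Validity of $1\Rightarrow w_1$ also gives $N(g(t),1,w_1,w_1,w_1,w_1)\in Y$. So Lemma 2 applies.

*Case 2: no $x$-null is mapped to $1$, but $g(z_k)=1$ for some $k$.* For each $j$, write $w_i=g(x_{k,j,i})$. If $n_j=4$, then $(w_1,w_2,w_3,w_4)$ is a route. If $n_j=3$, then $(w_1,w_2,w_1,w_2,w_3)$ is a route. Thus each $g(x_{k,j,1})$ starts a route. The image of (G3) is the atom required by Lemma 2.

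*Case 3: no $x$-null and no $z$-null is mapped to $1$.* Every edge contains $0$, an $x$-null or a $z$-null. So $g$ itself maps $B$ to $X$. ∎

**Lemma 4.** *If some copy of the gadget has a homomorphism to $X$, then so does every settled copy.*

*Proof.* Let $g:B\to X$, and let $B'$ be settled. By (G5), $M(\ell^\varepsilon,1)\in Y$ for one of the literals of $B'$. For each $k$, the sequence

$$(g(z_k),\,g(y_k),\,g(z_k),\,1)$$

is therefore a route for $B'$. Condition 1 holds because $g$ maps into $X$. Condition 2 follows from the arcs $z_k\Rightarrow y_k$, $y_k\Rightarrow z_k$ and $z_k\Rightarrow1$. Apply Lemma 2 to the image of (G2). ∎

### A.3 Correctness of the reduction

**Lemma 5.** *There is a witness for $A$ and $T$ iff $\varphi$ is satisfiable.*

*Proof.* Suppose $\varphi$ is unsatisfiable, and let $h:T\to Y$ be any homomorphism. We show that every copy of the gadget maps to $X=Y-A$. This gives $T\to X$, so $Y$ is not a witness.

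If some copy is not settled, Lemmas 3 and 4 give the claim.

Otherwise, every variable has a literal $\ell$ with $M(\ell,1)\in Y$. Choose one such literal for each variable and make it false. The resulting assignment falsifies a clause $\ell_1\vee\ell_2\vee\ell_3$, and $M(\ell_i,1)\in Y$ for $i=1,2,3$. In each copy, map all nulls of $W$ to $0$, map $t$ to $e$, and map $c_i$ to $\ell_i$. Every atom goes to a base fact, to some $M(\ell_i,1)$, or to one of $S(0,0)$, $S(0,1)$, $S(1,0)$. All of these lie in $X$.

Conversely, fix a satisfying assignment. In each copy, let $\ell^\varepsilon$ be the false literal, and choose $j$ with $(\varepsilon_j,n_j)=(\varepsilon,3)$. Map all $z_k$, $y_k$ and $x_{k,j,i}$ to $1$, and map the remaining $x$-nulls to $0$. Leave $t,c_1,c_2,c_3$ unchanged. Let $Y$ be the image of $T$. It has three properties.

- Every $S$-atom of $Y$ has its arguments in $\{0,1\}$.
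- If $N(s,1,0,0,0,0)\in Y$, then $s=e$. Indeed, the valuation satisfies the implications expressed by (G2) and (G3), and no arc leads from value $1$ to value $0$.
- If $M(\ell,1)\in Y$ and $\ell$ is a constant, then $\ell$ is a false literal.

Suppose $g$ maps a copy of the gadget to $Y-A$. The atoms $S(1,z_k)$ force $g(z_k)=0$ for all $k$. Then (G2) forces $g(t)=e$. By (G6), the values $g(c_1),g(c_2),g(c_3)$ form a clause whose literals are all false. This is a contradiction, so $Y$ is a witness. ∎

## B Proofs

**Proof of Lemma 1.** (1) A minimal model containing $A$ is itself a witness.

Conversely, let $Y$ be a witness disjoint from $Z$. Replace its nulls by distinct constants that occur in none of $T,Y,A,Z$. The resulting instance $J$ is disjoint from $Z$, and it satisfies $T\to J$ and $T\not\to J-A$. So $J$ contains a minimal model, and that model contains $A$.

(2) Take $h:T\to Y$. Let $\sigma$ be the restriction of $h$ to the nulls that it sends to constants of $A$. Then $h$ maps $T[\sigma]$ to $Y$, and it maps no atom of $T[\sigma]$ other than $A$ to $A$. Hence $T[\sigma]-A\to Y-A$, which gives $T\not\to T[\sigma]-A$. ∎

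**Proof of Proposition 1.** A fact of a minimal model lies in a solution by (P3).

For the converse, let $a_1,\dots,a_n$ be the values of $I$. Let $Z$ be the set of target facts over these values that lie in no minimal model. Write $Z(\bar w)$ for $Z$ with each $a_i$ replaced by $w_i$. Let $\delta(\bar w)$ be a first-order formula saying that $a_i\mapsto w_i$ is an isomorphism from $I$ onto the current source instance.

Form $\Sigma'$ by replacing each tgd $\alpha\to\exists\bar z\,\beta$ with the two extended tgds

$$\alpha\wedge\neg\exists\bar w\,\delta(\bar w)\to\exists\bar z\,\beta,\qquad\quad \alpha\wedge\delta(\bar w)\to\exists\bar z\,(\beta\wedge\theta).$$

Here $\theta$ says that no atom of $\beta$ equals an atom of $Z(\bar w)$. This is a finite Boolean combination of equalities.

Clearly $\Sigma'$ implies $\Sigma$. Now suppose $(I',J)\models\Sigma$ and $I'\models\delta(\bar w)$. The instance $J$ contains a minimal model for $I'$ and $\Sigma$. Since $\Sigma$ is constant-free, this minimal model is disjoint from $Z(\bar w)$. So it supplies the values required by the second dependency. Thus $\Sigma$ and $\Sigma'$ are equivalent, and by (P1) they have the same solutions.

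On $I$, only dependencies of the second kind fire. In each firing $\bar w$ describes an automorphism of $I$, so $Z(\bar w)=Z$. By (P2), no solution contains a fact of $Z$. ∎

**Proof of Theorem 1.** Consider the tgd of Appendix A. Every model for $I_\varphi$ contains $P(1)$. By Lemmas 1 and 5, $Q_0(1)$ is certain iff $\varphi$ is unsatisfiable.

To reduce the arity, replace each atom $N(w_1,\dots,w_6)$ of the head by

$$N_1(s,w_1)\wedge\dots\wedge N_6(s,w_6),$$

using a new existential variable $s$ for each atom. Treat $C$ in the same way. Call the resulting tgd $\xi$, and let $T'$ be its canonical table.

For a table $Y$ over the new schema, define $Y^\circ$ over the old one as follows. It contains $N(\bar w)$ iff some $s$ has $N_i(s,w_i)\in Y$ for all $i$. The relation $C$ is defined likewise, and the other relations are unchanged.

Then $T'\to Y$ iff $T\to Y^\circ$, and $(Y-A)^\circ=Y^\circ-A$. Every table over the old schema has the form $Y^\circ$: use a fresh null $s$ for each $N$- or $C$-atom. So $T'$ has a witness for $A$ iff $T$ does.

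Membership in coNP follows from Theorem 5. ∎

**Proof of Theorem 2.** All solutions are models, and (P3) holds. So $P(a)$ lies in every solution iff it lies in every minimal model. In that case $a$ is a value of $I$, and Proposition 1 applies to $S(a,a)$. Therefore $\mathcal O$ and GCWA\* give the same answers to $Q_0$. Apply Theorem 1. ∎

**Proof of Theorem 3.** We use the result of Feder and Vardi [5] that every NP problem is polynomial-time equivalent to a problem in monotone SNP without inequality. Such a problem asks whether a finite structure satisfies a fixed sentence

$$\Phi=\exists R_1\cdots\exists R_m\ \forall\bar x\ \bigwedge_j\neg(\gamma_j\wedge\lambda_j).$$

Each $\gamma_j$ is a conjunction of input atoms, and each $\lambda_j$ is a conjunction of literals over the $R_i$. Choose $\Phi$ for the complement of $L$.

By repeating arguments and literals, we may assume that all $R_i$ have the same arity $r\ge1$ and that all $\lambda_j$ have the same number $q\ge1$ of literals. A conjunct with empty $\lambda_j$ is first split into two, using a literal and its complement.

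The source schema consists of the input relations and a unary relation $\mathit{Dom}$. A source instance $I$ determines a $q$-CNF formula $\varphi_I$:

- its variables are the atoms $R_i(\bar a)$ with $\bar a$ over $\mathit{Dom}$;
- each assignment of $\bar x$ in $\mathit{Dom}$ that satisfies $\gamma_j$ gives the clause $\neg\lambda_j$.

This formula is satisfiable iff the structure induced on $\mathit{Dom}$ satisfies $\Phi$.

Name the literals $R_i(\bar a)$ and $\neg R_i(\bar a)$ by the tuples $(i^+,\bar a)$ and $(i^-,\bar a)$, where $i^+$ and $i^-$ are constants. Modify the head of Appendix A as follows. The symbols $0,1,e$ become constants. Each literal position becomes $r+1$ positions. The variables $c_1,c_2,c_3$ become $q$ tuples of $r+1$ existential variables.

The set $\Sigma$ has two kinds of dependencies.

- For each $i$, a tgd with body $\mathit{Dom}(u_1)\wedge\dots\wedge \mathit{Dom}(u_r)$ creates the gadget for $\ell^\pm=(i^\pm,\bar u)$, together with all base atoms except the $C$-atom.
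- For each $j$, a tgd whose body consists of $\gamma_j$ and a $\mathit{Dom}$-atom for each variable of $\bar x$ creates the fact $C(e,\ell_1,\dots,\ell_q)$ for the corresponding clause.

The proofs of Lemmas 1–5 do not depend on the clause width or on names being single constants. They also remain valid if a component of a name is $0$, $1$ or $e$, since names occur only in their own positions.

Hence, for every $I$ with nonempty $\mathit{Dom}$, the query $\neg S(1,1)$ is certain iff the induced structure violates $\Phi$. If $\mathit{Dom}$ is empty, the query is certain. This gives reductions in both directions. ∎

**Proof of Theorem 4.** There are finitely many witnesses of the form $T[\sigma]$, with $\sigma$ as in Lemma 1(2), that map to $Y_0$, and there is at least one. Choose one that is minimal in the homomorphism preorder. Let $Y$ be its core, with nulls renamed apart from those of $T$. Then $Y$ is a witness and $Y\to Y_0$. By Lemma 1(2) and minimality,

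$$\text{every witness }V\text{ with }V\to Y\text{ satisfies }Y\to V.\tag{1}$$

*Step 1: choosing $K$ and $\tau$.* Put $X=Y-A$, and fix a homomorphism $p:T\cup X\to Y$. Let $r$ be a retraction of $T\cup X$ onto a core $G$.

Since $T\not\to X$, some block $K$ of $G$ satisfies $K\not\to X$. This block is a subset of a block of $T$. It is not a fact, because all facts of $T$ lie in $X$. It contains an $S$-atom, because $p(K)$ must contain $A$.

Let $\tau$ be the restriction of $p$ to the nulls of $K$ that $p$ sends to constants of $A$. Put $K'=K[\tau]$ and $G^-=G\setminus K$. Then $K'$ and $G^-$ share no null. Moreover, $p$ maps $K'\cup G^-$ to $Y$, and it maps $K'-A$ to $X$.

Call a block $B$ of $T$ a *host* if $K\to B$, and let $H$ be the union of all hosts. Consider any homomorphism $k:K\to T\cup X$. By (F2), $r\circ k$ maps $K$ onto $K$ and nulls to nulls. So $k$ maps nulls to nulls, and $k(K)$ lies in one block of $T\cup X$. Since $K\not\to X$, it follows that

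$$k(K)\text{ lies in a host, and }r(k(K))=K.\tag{2}$$

In particular, every atom of $H$ contains a null of $T$.

*Step 2: if $\beta\in H$ is an $S$-atom and $r(\beta)\in K$, then $r$ maps every null of $\beta$ to a null of $K$.* Let $B$ be the host containing $\beta$, and take $k:K\to B$. We follow the cases of Definition 2.

- (a) Every atom of $B$ shares a null with an atom of $k(K)$. Its image under $r$ therefore contains a null of $K$, and so lies in $K$. Thus $r$ maps $B$ into $K\subseteq T$. As $T$ is a core, (F2) shows that $r$ maps the nulls of $B$ to nulls.
- (b) Since $K$ contains an $S$-atom, $\beta$ lies in $k(K)$. The nulls of $k(K)$ are mapped by $r$ to nulls of $K$.
- (c) The atom $r(\beta)$ contains a null of $K$. This null must be the image of the only null of $\beta$.

*Step 3: constructing a witness below $Y$.* For each null $x$ of $H$ with $r(x)$ in the domain of $\tau$, put $\sigma(x)=\tau(r(x))$. Let

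$$V=T[\sigma]=H[\sigma]\cup(T\setminus H).$$

On the remaining nulls of $H$, the map $r$ defines a homomorphism

$$\rho:H[\sigma]\to K'\cup G^-,\qquad\rho(\beta[\sigma])=r(\beta)[\tau].$$

Using $p\circ\rho$ on $H[\sigma]$ and $p$ on $T\setminus H$ gives a homomorphism $p':V\to Y$.

Suppose $\rho(\beta[\sigma])=A$. Since $A\notin G$, the atom $r(\beta)$ lies in $K$, and all its nulls are in the domain of $\tau$. By Step 2, all nulls of $\beta$ are in the domain of $\sigma$. Hence $\beta[\sigma]=A$. It follows that

$$H[\sigma]-A\ \to\ (K'-A)\cup G^-\ \to\ X\cup G^-,$$

and so $V-A\to X\cup G^-\cup(T\setminus H)$.

If $T\to V-A$, then $K$ has a homomorphism $k$ into $X\cup G^-\cup(T\setminus H)$, which is a subset of $T\cup X$. By (2), $k(K)$ lies in $H$, hence in $G^-$. But $r$ fixes $G^-$ and maps $k(K)$ onto $K$, a contradiction. Thus $V$ is a witness.

*Step 4: identifying $Y$.* By (1) there is a homomorphism $g:Y\to V$. Since $Y$ is a core, $p'\circ g$ maps nulls to nulls, and therefore so does $g$. Let $E$ be a block of $Y$. Its image $g(E)$ is connected.

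If $g(E)\subseteq T$, then $E\to T$.

Otherwise $g(E)$ contains an atom $\beta[\sigma]\ne\beta$ with $\beta\in H$, and by connectivity $g(E)\subseteq H[\sigma]$. The atom $r(\beta)$ contains a null of $K$, so $\rho(\beta[\sigma])\in K'$. On $E$ we have $p\circ\rho\circ g=p'\circ g$, so $\rho\circ g$ maps nulls to nulls. Its image is therefore connected, and it meets $K'$. Since $K'$ and $G^-$ share no null, the image lies in $K'$. Hence $E\to K'$.

We conclude that $Y\to T\uplus K'$. Conversely, both $T$ and $K'$ map to $Y$. By (F1), $Y$ is isomorphic to the core of $T\uplus K'$. ∎

**Proof of Theorem 5.** Let $T$ be the core of the canonical table. Its blocks have bounded size. They inherit simplicity from the blocks of the heads.

Write $\neg Q(\bar a)$ as $\exists\bar y$ followed by a disjunction of conjunctions of literals. Up to renaming, it suffices to assign $\bar y$ to constants of $T$, constants of $Q(\bar a)$, and $|\bar y|$ further constants. There are polynomially many such assignments.

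Fix an assignment and a disjunct whose equalities and inequalities it satisfies. They determine three sets of bounded size:

- a set $F$ of required facts, all over relations negated in $Q$;
- a set $Z$ of forbidden facts;
- a set $U$ of required values, namely the values of $\bar y$ that are not constants of $Q(\bar a)$.

Solutions are unions of minimal models. So a solution meeting these requirements exists iff all of the following hold:

1. some minimal model is disjoint from $Z$;
2. each $c\in U$ occurs in a minimal model disjoint from $Z$;
3. each $A\in F$ lies in a minimal model disjoint from $Z$.

Every model contains the facts of $T$. Since $T$ is a core, replacing its nulls by distinct constants outside $T$ gives a minimal model. Hence condition 1 holds iff $T\cap Z=\emptyset$. Assume from now on that it does.

Condition 2 holds for the constants of $T$. For any other $c$, it holds iff $T$ has a null $x$ with $T[x\mapsto c]\cap Z=\emptyset$. For necessity, a minimal model has the form $h(T)$. If it contains $c$, then $c=h(x)$ for some null $x$, and $h(T)$ contains all facts of $T[x\mapsto c]$. For sufficiency, replace the other nulls by distinct fresh constants.

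By Lemma 1, condition 3 holds for $A$ iff some $T[\sigma]$ is a witness disjoint from $Z$. Here we use that a homomorphism fixes facts, so a table that maps to one disjoint from $Z$ is itself disjoint from $Z$. We can guess $\sigma$ and verify this by (F3). So the complement of the evaluation problem is in NP.

Now assume the simplicity hypothesis. If $A\in T$, condition 3 follows from condition 1. Otherwise, enumerate all pairs $(K,\tau)$ as in Theorem 4. There are polynomially many. For each pair, compute the core of $T\uplus K[\tau]$, and test whether it is a witness disjoint from $Z$. By Lemma 1 and Theorem 4, some test succeeds iff condition 3 holds for $A$. By (F3), each test takes polynomial time. ∎
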